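# A Necessary and Sufficient Condition on Data Augmentation for Contrastive Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive self-supervised learning groups samples by class even when no two samples share an augmented view. Existing explanations, such as the $(\sigma,\delta)$-concentration of Huang et al. (2023), give sufficient conditions only. We define the *repair cost* of an augmentation: the least perturbation of the views that gives the augmentation graph a spectral gap. We prove that alignment forces clustering if and only if this cost is small. This holds for Lipschitz encoders, and for every bounded encoder class closed under concatenation and Lipschitz projection heads. For such classes, the benefit of inductive bias equals that of an additional augmentation which the encoders barely notice. A label-free version of the measure determines, up to absolute constants and an additive label-noise term, the best worst-case linear-probe error of any $d$-dimensional representation. We then study two losses. InfoNCE minimizers cluster balanced, separated classes exactly when the repair cost is small at an explicit critical gap. Minimizers of a cross-correlation loss attain the optimal probe error up to constant factors.

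## 1 Introduction

Contrastive self-supervised learning (SSL) trains an encoder to give similar features to two augmented views of one sample. Collapse is prevented by the InfoNCE loss (Chen et al., 2020) or by a cross-correlation penalty (Zbontar et al., 2021). Neither objective mentions classes, yet the learned features cluster by class.

Theory has so far offered sufficient conditions for this. Arora et al. (2019) assume that the two views are independent given the class. HaoChen et al. (2021) assume a spectral gap in the graph of positive pairs. Both require different samples to share views. Saunshi et al. (2022) show that without shared views, any bound that ignores the encoder class is vacuous. Huang et al. (2023) avoid this obstacle by using Lipschitz encoders, and ask only that most pairs in a class have *nearby* views. They observe that this concentration tracks downstream accuracy, and they leave open its trade-off with the label noise that augmentation introduces.

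Several basic questions remain. Is concentration the property that matters, or one sufficient condition among many? Can an encoder class help in a way that no augmentation graph describes? When do the actual minimizers cluster the data, if alignment and divergence are not assumed?

We answer these questions with matching upper and lower bounds. Our starting point is the picture of Huang et al. If crops of two images look alike, we may swap them, and a Lipschitz encoder will hardly notice. After the swap the two images share a view, and enough swaps may turn a disconnected augmentation graph into an expander. We call this a *repair*. It is easy to see that a cheap repair makes aligned encoders cluster the data. Our main result is the converse: whenever all aligned encoders cluster the data, a cheap repair exists.

In summary, we prove the following.

1. The repair cost characterizes when alignment implies clustering (Theorem 1).
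2. Its label-free version characterizes the minimax linear-probe error, including the trade-off with label noise (Theorem 2).
3. It bounds the intra-class variance of InfoNCE minimizers from both sides, with a sharp threshold (Theorem 3).
4. Cross-correlation training is minimax optimal up to constants, without knowing the repair (Theorem 4).

Section 5 determines how far $(\sigma,\delta)$-concentration agrees with this condition.

## Related Work

**Algorithms of Contrastive SSL.** SimCLR (Chen et al., 2020) and Barlow Twins (Zbontar et al., 2021) put a nonlinear projection head on top of a backbone. Such a head is essential to our converse. NNCLR (Dwibedi et al., 2021) replaces a view by a nearest neighbor, which is an explicit perturbation of the kind studied here.

**Theory of Contrastive SSL.** Wang et al. (2022) use connectivity of the augmentation graph. Cui et al. (2025) bound the supervised risk through distances between views, and Duan et al. (2025) prove finite-sample guarantees for a cross-correlation objective. HaoChen and Ma (2023) and Parulekar et al. (2023) assume that the encoder class cannot split a cluster without splitting positive pairs. Theorem 1 identifies the structure behind an assumption of this type. Wang et al. (2026) obtain approximate collapse to a simplex when a discrepancy of the learned encoder is small. All these conditions are sufficient ones. The closest precursor of Theorems 2 and 4 is Johnson et al. (2023). They show that the leading eigenfunctions are minimax optimal when every nearly invariant function is a possible task. That setting has no inductive bias, and its guarantee is vacuous for disjoint augmentations.

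**Tools.** Lemma 3.1 adapts the duality between Euclidean embeddings and graph Laplacians (Linial et al., 1995; Sun et al., 2006). Smoothing with a resolvent, as in Lemma 3.2, is inspired by Ball (1992). The use of convexity and a simplex comparator for InfoNCE follows Awasthi et al. (2022).

## 2 Problem Formulation

A sample $x$ has a latent class $y\in[K]$. The augmentation draws views $v,v^+$ independently given $x$. As in HaoChen et al. (2021), views lie in a finite set $\mathcal X\subset\mathbb R^D$, and their law $\pi$ has full support. No constant below depends on $|\mathcal X|$ or $D$. All losses are population losses.

An encoder maps $\mathcal X$ to a Euclidean space, whose dimension is its *width*. Matrix norms are Frobenius norms. Write $\bar f(x)=\mathbb E[f(v)\mid x]$ and $\mu_k=\mathbb E[f(v)\mid y=k]$. The misalignment and the intra-class variance are
$$\mathcal E(f)=\tfrac12\mathbb E\|f(v)-f(v^+)\|^2=\mathbb E\|f(v)-\bar f(x)\|^2,\qquad V(f)=\mathbb E\|f(v)-\mu_y\|^2 .$$
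Let $\operatorname{Err}(f)$ be the error of the nearest-center classifier $\arg\min_k\|f(v)-\mu_k\|$ on a random view.

Throughout, $\mathcal F$ is a nonempty class of encoders with three properties.

- **(F1) Bounded range.** $\|f(v)-f(v')\|\le2$ for all $f\in\mathcal F$ and all $v,v'$.
- **(F2) Concatenation.** If $f,g\in\mathcal F$ and $s\in[0,1]$, then $\sqrt{1-s}\,f\oplus\sqrt s\,g\in\mathcal F$.
- **(F3) Projection heads.** If $f\in\mathcal F$ and $\|g(v)-g(v')\|\le\|f(v)-f(v')\|$ for all $v,v'$, then $g\in\mathcal F$.

The main example is the class $\mathcal F_L$ of $L$-Lipschitz maps satisfying (F1). It contains the unit-norm encoders of Huang et al. Any family of backbones also generates such a class: take weighted concatenations, apply 1-Lipschitz heads, and keep the maps satisfying (F1).

Our goal is to find the property of the augmentation that decides whether training over $\mathcal F$ succeeds.

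## 3 A Generalization Guarantee and Its Converse

A *perturbation* is a Markov kernel $J$ on $\mathcal X$. It replaces each view $v$, independently, by $\hat v\sim J(v,\cdot)$. Its cost is
$$c(J)=\sup_{f\in\mathcal F}\mathbb E\|f(v)-f(\hat v)\|^2 .$$

**Definition 1 (Repair cost).** For $\gamma\in[0,1]$, a perturbation is a *$\gamma$-repair* if every function $u:\mathcal X\to\mathbb R$ satisfies
$$\gamma\,\mathbb E\operatorname{Var}(u(\hat v)\mid y)\le\mathbb E\operatorname{Var}(u(\hat v)\mid x).\tag{1}$$
The *repair cost* $W(\gamma)$ is the infimum of $c(J)$ over all $\gamma$-repairs.

Condition (1) does not involve $\mathcal F$. When the perturbed views of different classes are disjoint, it says that the augmentation graph of each class has spectral gap at least $\gamma$.

For $\mathcal F_L$ the cost is purely geometric:
$$(1-e^{-1})\,\mathbb E\min\{4,L^2\|v-\hat v\|^2\}\le c(J)\le\mathbb E\min\{4,L^2\|v-\hat v\|^2\}.$$
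The lower bound uses Gaussian kernel features with $\|f(v)-f(v')\|^2=4(1-e^{-L^2\|v-v'\|^2/4})$. In particular, if a fraction $\sigma$ of the views moves by at most $\delta$, the cost is at most $4(1-\sigma)+L^2\delta^2$.

We construct repairs in two steps. Operators act on $L^2(\pi)$, coordinatewise on encoders. With $Tu(v)=\mathbb E[u(v^+)\mid v]$, we have $\mathcal E(f)=\langle f,(I-T)f\rangle$. A *Laplacian* is an operator
$$\Lambda u(v)=\pi(v)^{-1}\sum_{v'}Q_{vv'}\,(u(v)-u(v')),\qquad Q_{vv'}=Q_{v'v}\ge0 .$$

**Lemma 3.1.** *Let $B$ be self-adjoint with $B\mathbf 1=0$ and $\sup_{f\in\mathcal F}\langle f,Bf\rangle<\eta$. Then some Laplacian satisfies $B\preceq\Lambda$ and $\sup_{f\in\mathcal F}\langle f,\Lambda f\rangle\le\eta$.*

The weights $Q$ may be arbitrarily large, so they do not yet describe an augmentation. The next lemma turns them into one with no loss in the gap.

**Lemma 3.2.** *Let $P$ be self-adjoint with $P\mathbf 1=\mathbf 1$, and let $0\le\gamma<1$. Suppose that*
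$$\sup_{f\in\mathcal F}\big[\gamma\langle f,(I-P)f\rangle-\mathcal E(f)\big]<\eta .$$
*Then some self-adjoint Markov kernel $J$ satisfies $c(J)\le\eta/(1-\gamma)$ and $\gamma(I-JPJ)\preceq I-JTJ$.*

**Theorem 1.** *The following hold for every augmentation.*

*(a) For $\gamma\in[0,1]$, every $f\in\mathcal F$ satisfies $\sqrt{\gamma V(f)}\le\sqrt{\mathcal E(f)}+2\sqrt{W(\gamma)}$.*

*(b) Conversely, for $\gamma\in[0,1)$,*
$$H(\gamma):=\sup_{f\in\mathcal F}\big[\gamma V(f)-\mathcal E(f)\big]\ \ge\ (1-\gamma)\,W(\gamma).$$

All proofs are in the appendix. To read the theorem, fix $0<\gamma\le1/2$. Part (a) gives the guarantee $V\le(2\mathcal E+8W(\gamma))/\gamma$. Part (b) says that *any* guarantee $V\le(\mathcal E+\eta)/\gamma$ valid on $\mathcal F$, however it was proved, implies $W(\gamma)\le2\eta$. Up to constants, repairs account for all such guarantees.

The simplest case is $J=I$. A graph that already has gap $\gamma$ within each class has $W(\gamma)=0$, and conditional independence gives $W(1)=0$. For $\mathcal F_L$, the value $H(\gamma)$ is a semidefinite program, and it lies between $W(\gamma)/2$ and $4W(2\gamma)$ when $\gamma\le1/2$. By comparison, computing $\sigma$ in Huang et al. is a maximum clique problem.

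### 3.1 The Optimal Downstream Error

Pre-training must serve many tasks, and augmentation may change their labels. We therefore drop the latent classes. For $\alpha>0$, call $g\in\mathcal F$ an *$\alpha$-task* if $\mathcal E(g)\le\alpha$. Define the probe error of a representation $\phi$, and its minimax value, by
$$\operatorname{Res}(g\mid\phi)=\min_{M,b}\mathbb E\|g(v)-M\phi(v)-b\|^2,\qquad R_d(\alpha)=\inf_{\phi:\mathcal X\to\mathbb R^d}\ \sup_{\alpha\text{-tasks }g}\operatorname{Res}(g\mid\phi).$$
The infimum ranges over all maps, so it covers every pre-training method. If $g$ is a one-hot labeling, then $\mathcal E(g)$ is the probability that two views get different labels. The classification error of the probe is then at most $2\operatorname{Res}(g\mid\phi)$.

Let $1=\lambda_0\ge\lambda_1\ge\cdots\ge0$ be the eigenvalues of the positive-pair operator of the perturbed views, padded with zeros. Put $\gamma_d(J)=1-\lambda_{d+1}$.

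**Theorem 2.** *Let $\Gamma_d(\alpha)=\inf_J\dfrac{\alpha+c(J)}{\gamma_d(J)}$. For every augmentation, every $d\ge1$ and every $\alpha>0$,*
$$\tfrac12\,\Gamma_d(\alpha)\le R_d(\alpha)+\alpha\le6\,\Gamma_d(\alpha).$$

Taking $J=I$ gives the familiar ratio of label noise to spectral gap. That ratio is infinite when more than $d+1$ samples have disjoint views. Theorem 2 shows that it becomes tight on every instance once it is minimized over perturbations. This also gives a minimax answer to the trade-off question of Huang et al.: the label noise and the connectivity created by a stronger augmentation matter only through $\Gamma_d(\alpha)$. The lower bound ranges over all vector-valued tasks, and a particular labeling can be easier.

## 4 Contrastive Losses Meet the Repair Cost

We now turn to trained encoders. Training always uses the original augmentation.

### 4.1 InfoNCE Loss

For a unit-norm encoder, an inverse temperature $\beta\ge1$, and $N\ge1$ independent negative views $v_j\sim\pi$, let
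$$\mathcal L(f)=\mathbb E\log\Big(1+\sum_{j=1}^N e^{\beta f(v)^\top(f(v_j)-f(v^+))}\Big).$$
Huang et al. study $\beta=N=1$.

Assume that there are $K\ge2$ equally likely classes with disjoint sets of views. Assume also that $\mathcal F$ *separates* them, in the following sense. If $f\in\mathcal F$, and $g$ has unit norm with $\|g(v)-g(v')\|^2\le\frac12\|f(v)-f(v')\|^2$ within each class, then $g\in\mathcal F$. This holds for $\mathcal F_L$ when views of different classes are at least $2/L$ apart. It holds for a class generated by backbones when one backbone keeps different classes at least $\sqrt8$ apart.

Let $b=e^{-\beta K/(K-1)}$, $S\sim\operatorname{Bin}(N,1/K)$ and $Z=1+S+b(N-S)$. Define
$$a=\mathbb E\frac SZ,\qquad a'=\frac1{K-1}\mathbb E\frac{b(N-S)}Z,\qquad q=a+(K-1)a',\qquad\gamma_*=\frac{a-a'}q\in(0,1).$$
The *critical gap* $\gamma_*$ equals $\frac{1-b}{1+(2K-1)b}$ for $N=1$, and it tends to $\frac{1-b}{1+(K-1)b}$ as $N\to\infty$. Let $\mathcal L^*$ be the infimum of $\mathcal L$ over the unit-norm members of $\mathcal F$.

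**Theorem 3.** *Let $f\in\mathcal F$ have unit norm and $\mathcal L(f)\le\mathcal L^*+\beta q\gamma_*\varepsilon$. For $\rho\in(0,1]$,*
$$\frac{\rho^2}{144\beta}\cdot\frac{W((1-\rho)\gamma_*)}{\gamma_*}-\varepsilon\ \le\ V(f)\ \le\ \frac{30}{\rho^2}\left(\frac{W((1+\rho)\gamma_*)}{\gamma_*}+\varepsilon\right),\tag{2}$$
*where the upper bound requires $(1+\rho)\gamma_*\le1$. Moreover, for constants $c,C>0$ depending only on $\beta$ and $K$,*
$$c\,W(\gamma_*)^2-\varepsilon\le V(f)\le C\big(W(\gamma_*)^{1/3}+\sqrt\varepsilon\big),\qquad\operatorname{Err}(f)\le C\,(V(f)+\varepsilon).\tag{3}$$

Thus, along any sequence of problems with $\beta$ and $K$ fixed, **InfoNCE minimizers satisfy $V\to0$ if and only if $W(\gamma_*)\to0$.** In that case their classification error also vanishes. Alignment and divergence are consequences of the proof, and neither is assumed.

The upper bounds only compare $f$ with the simplex encoder, so they also hold for minimizers of any fixed width at least $K-1$. The lower bounds use unrestricted width. They concern clustering: an encoder that does not cluster may still be linearly separable.

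### 4.2 Cross-Correlation Loss

For a centered encoder of width $w$, let $F=\mathbb E[f(v)f(v^+)^\top]$. Following Duan et al. (2025), we combine the cross-correlation penalty with an explicit alignment term, which replaces variance normalization:
$$\mathcal L_{\rm Cross}(f)=\frac{2R}\alpha\,\mathcal E(f)+\frac Rd\,\Big\|\frac dR\,F-I_w\Big\|^2 .$$
This loss has two hyperparameters, the alignment weight $2R/\alpha$ and the feature scale $d/R$.

**Theorem 4.** *Let $R>R_d(\alpha)+\alpha$, and let $f$ minimize $\mathcal L_{\rm Cross}$ over the centered members of $\mathcal F$ of width $w$. Let $\phi_f$ be its projection onto the leading $\min\{6d,w\}$ eigenvectors of $F$. Then every $\alpha$-task $g$ with values in $\mathbb R^k$ satisfies*
$$\operatorname{Res}(g\mid\phi_f)\le11R+26\sqrt{kd/w}.$$

Nothing is assumed about the augmentation or the data. At large width, the learned representation is therefore minimax optimal up to constant factors in dimension and error, and an additive $O(\alpha)$. By Theorem 2, any $R>6\Gamma_d(\alpha)$ is allowed, so training obtains the guarantee of the best perturbation without constructing it.

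## 5 Comparison with Concentration of Augmented Data

Huang et al. call an augmentation a *$(\sigma,\delta)$-augmentation* if each class has a main part of relative mass at least $\sigma$ in which any two samples have views within distance $\delta$. We first show that this provides a repair, but only at a small gap.

**Proposition 5.** *Let $\mathcal F=\mathcal F_L$, and suppose that each possible view of a sample has conditional probability at least $1/m$.*

*(a) A $(\sigma,\delta)$-augmentation has $W(\gamma)\le\gamma\,(2L^2\delta^2+6(1-\sigma))$ for $\gamma\le1/(4m)$. In the setting of Theorem 3 with $\gamma_*\le1/(8m)$, every minimizer therefore has $V\le120L^2\delta^2+360(1-\sigma)$.*

*(b) If $\gamma_*\ge4/m$, there is a $(1,0)$-augmentation in that setting for which every minimizer has $V\ge1/(1536\beta)$.*

For $\beta=N=1$, the critical gap is of order $1/K$. Up to constants, perfect concentration thus guarantees vanishing intra-class variance precisely when $m\lesssim K$.

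**Concentration is not necessary.** For each class, take an 18-regular graph on $n$ vertices whose normalized second eigenvalue is at most $1/2$ (Lubotzky et al., 1988). Place all vertices at least $4/L$ apart. Samples are uniformly random edges. Each has two equally likely views, within $\zeta<1/L$ of its two endpoints, and all views are distinct.

The augmentation graph has gap zero. For $\delta\le2/L$, a main part consists of pairwise adjacent edges, so $\sigma\le2/n$. For larger $\delta$, the Lipschitz bound is trivial on unit vectors. Hence neither the spectral condition nor concentration applies.

Now send all views near a vertex to one of them. This costs at most $4L^2\zeta^2$ and turns the positive pairs into a lazy random walk with gap at least $1/4$. For $K=10$ and $\beta=N=1$ we have $\gamma_*<0.1$. Theorem 3 then gives variance and error $O(L^2\zeta^2)$ for every minimizer, uniformly in $n$.

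**The projection head is necessary.** Take one class with two equally likely samples, whose views are uniform on $\{\pm e_1\}$ and on $\{\pm e_2\}$. Affine contractions satisfy (F1) and (F2), but not (F3). They all have $V=\mathcal E$, so $H(1/2)=0$.

Let $u=\pm1$ identify the sample, and let $p=\mathbb P(\hat v\ne v)$ for a $\frac12$-repair. The proof of Theorem 1(a), applied to $u$, gives $\sqrt{1/2}\le2\sqrt{4p}$. The identity encoder then shows $c(J)\ge2p\ge1/16$. So Theorem 1(b) fails without (F3).

# Appendix

## A Proofs for Section 3

**Proof of Lemma 3.1.** Constant maps lie in $\mathcal F$, so $\eta>0$. For an encoder $g$, let $d_g$ be the vector of the numbers $\|g(v)-g(v')\|^2$, indexed by unordered pairs. These vectors form a closed convex cone, since they are an injective linear image of the centered Gram matrices. Because $B\mathbf 1=0$, the value $\langle g,Bg\rangle$ is a linear function of $d_g$.

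If $B\preceq0$, take $\Lambda=0$. Otherwise, consider
$$\mathcal A=\{z:\ z\ge d_g\text{ coordinatewise for some }g\text{ with }\langle g,Bg\rangle\ge\eta\},\qquad\mathcal D=\overline{\{d_f:f\in\mathcal F\}} .$$
The set $\mathcal A$ is nonempty and convex. It is closed, because $0\le d_g\le z$ lets us pass to convergent subsequences. The set $\mathcal D$ is compact and convex by (F1) and (F2).

The two sets are disjoint. Indeed, suppose that $d_g\le\lim d_{f_n}$ with $f_n\in\mathcal F$ and $\langle g,Bg\rangle\ge\eta$. For each $t\in(0,1)$ we have $t\,d_g\le d_{f_n}$ for large $n$, so $\sqrt t\,g\in\mathcal F$ by (F3). Letting $t\to1$ contradicts the hypothesis.

Strict separation gives $Q$ and $\theta$ with $Q\cdot z<\theta$ on $\mathcal D$ and $Q\cdot z\ge\theta$ on $\mathcal A$. Since $\mathcal A$ is upward closed, $Q\ge0$. Since $0\in\mathcal D$, we have $\theta>0$, and we rescale so that $\theta=\eta$. The Laplacian of $Q$ satisfies $\langle g,\Lambda g\rangle=Q\cdot d_g$. This is at most $\eta$ on $\mathcal F$, and at least $\eta$ whenever $\langle g,Bg\rangle=\eta$. Homogeneity and $\Lambda\succeq0$ give $B\preceq\Lambda$. ∎

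**Proof of Lemma 3.2.** Put $\lambda=1-\gamma$. Lemma 3.1 with $B=\gamma(I-P)-(I-T)$ gives
$$T-\gamma P\preceq\lambda I+\Lambda .$$
Define
$$J=(I+\Lambda/\lambda)^{-1/2}=\mathbb E_\tau\,e^{-\tau\Lambda/\lambda},\qquad\tau\sim\operatorname{Gamma}(\tfrac12,1).$$
Each $e^{-t\Lambda}$ is a self-adjoint Markov kernel, and hence so is $J$. Conjugating the inequality by $J$ gives $JTJ-\gamma JPJ\preceq\lambda I$, which is the required operator inequality.

Since $J$ preserves $\pi$ and $1-(1+z)^{-1/2}\le z/2$ for $z\ge0$, every $f\in\mathcal F$ satisfies
$$\mathbb E\|f(v)-f(\hat v)\|^2=2\langle f,(I-J)f\rangle\le\langle f,\Lambda f\rangle/\lambda\le\eta/\lambda.\qquad∎$$

**Proof of Theorem 1.** (a) Let $J$ be a $\gamma$-repair. Subtracting a conditional expectation is a contraction in $L^2$. Therefore
$$\sqrt{V(f)}\le\big\|f(\hat v)-\mathbb E[f(\hat v)\mid y]\big\|_{L^2}+\sqrt{c(J)},$$
$$\big\|f(\hat v)-\mathbb E[f(\hat v)\mid x]\big\|_{L^2}\le\sqrt{\mathcal E(f)}+\sqrt{c(J)}.\tag{4}$$
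Join these by applying (1) to each coordinate. Then use $\gamma\le1$ and take the infimum over $J$.

(b) Let $Pu(v)=\mathbb E[u(v')\mid v]$, where $v$ and $v'$ are independent views given $y$. Then $V(f)=\langle f,(I-P)f\rangle$. For $\eta>H(\gamma)$, take $J$ from Lemma 3.2. Since $\hat v\sim\pi$,
$$\mathbb E\operatorname{Var}(u(\hat v)\mid y)=\langle u,(I-JPJ)u\rangle,\qquad\mathbb E\operatorname{Var}(u(\hat v)\mid x)=\langle u,(I-JTJ)u\rangle .$$
So $J$ is a $\gamma$-repair of cost at most $\eta/(1-\gamma)$. Let $\eta\downarrow H(\gamma)$. ∎

**Proof of Theorem 2.** *Upper bound.* Fix $J$ with $\gamma_d(J)>0$. Choose an orthonormal eigenbasis of the perturbed positive-pair operator that starts with the constant function. Let $\psi$ collect the next $d$ eigenfunctions, padded with zeros if necessary. By the spectral theorem and (4), each $\alpha$-task $g$ admits $M,b$ with
$$\|g(\hat v)-M\psi(\hat v)-b\|_{L^2}\le\big(\sqrt\alpha+\sqrt{c(J)}\big)/\sqrt{\gamma_d(J)} .$$
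Replacing $g(\hat v)$ by $g(v)$ adds at most $\sqrt{c(J)}$. Put $\phi(v)=\mathbb E[\psi(\hat v)\mid v]$. Jensen's inequality gives
$$\operatorname{Res}(g\mid\phi)\le\frac{(\sqrt\alpha+2\sqrt{c(J)})^2}{\gamma_d(J)}\le\frac{5(\alpha+c(J))}{\gamma_d(J)} .$$
Thus $R_d\le5\Gamma_d$. Also $\alpha\le\Gamma_d$, because $\gamma_d(J)\le1$.

*Lower bound.* Let $R>R_d(\alpha)$, and choose $\phi$ whose worst-case error is at most $R$. Any $f\in\mathcal F$ with $\mathcal E(f)>\alpha$ becomes an $\alpha$-task after multiplication by $\sqrt{\alpha/\mathcal E(f)}$. Hence
$$\operatorname{Res}(f\mid\phi)\le R+\frac R\alpha\,\mathcal E(f)\qquad\text{for all }f\in\mathcal F.\tag{5}$$
Let $P$ be the orthogonal projection onto the span of $\mathbf 1$ and the coordinates of $\phi$. Put $\gamma=\alpha/(R+\alpha)$. By (5), $\gamma\langle f,(I-P)f\rangle-\mathcal E(f)\le\gamma R$.

Since $\gamma R/(1-\gamma)=\alpha$, Lemma 3.2 gives, for every $\alpha'>\alpha$, a kernel with $c(J)\le\alpha'$ and
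$$JTJ\preceq(1-\gamma)I+\gamma JPJ .$$
The perturbed positive-pair operator is $JTJ$, and $JPJ$ has rank at most $d+1$. So $\gamma_d(J)\ge\gamma$. It follows that $\Gamma_d\le2\alpha/\gamma=2(R+\alpha)$. Let $R\downarrow R_d(\alpha)$. ∎

## B Proofs for Section 4

### B.1 InfoNCE Loss

**Proof of Theorem 3.**

*Step 1: expansion around the simplex.* Let $e_1,\dots,e_K$ be unit vectors with pairwise inner products $-1/(K-1)$. By separation, the encoder $v\mapsto e_y$ lies in $\mathcal F$. Call its loss $\mathcal L_0$.

Let $p_0,\dots,p_N$ be its softmax weights, where index $0$ is the positive. They equal $1/Z$ for the positive and for negatives in the anchor's class, and $b/Z$ for the other negatives. For any unit-norm $f$, set
$$\Delta(v,v')=f(v)^\top f(v')-e_y^\top e_{y'},\qquad u_0=0,\qquad u_j=\beta\big(\Delta(v,v_j)-\Delta(v,v^+)\big).$$
Then
$$\mathcal L(f)-\mathcal L_0=\mathbb E\log\sum_{j=0}^Np_je^{u_j}.\tag{6}$$

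Let $\mathbb E_=$ and $\mathbb E_{\ne}$ average over independent views conditioned on equal and on different classes. Let $\mathbb E_+$ average over positive pairs. The weights depend only on the labels and are invariant under relabeling. So for any function $\xi$,
$$\mathbb E\sum_{j\ge1}p_j\xi(v,v_j)=a\,\mathbb E_=\xi+(K-1)a'\,\mathbb E_{\ne}\xi,\qquad\mathbb E\sum_{j\ge1}p_j\xi(v,v^+)=q\,\mathbb E_+\xi.\tag{7}$$

Let $Z'\ge1$ be the normalizer without the first negative. Then
$$a=\frac NK\mathbb E\frac1{Z'+1},\qquad a'=\frac NK\mathbb E\frac b{Z'+b}.$$
Since $b\le1/e$, we get $ba\le a'\le\frac{2b}{1+b}a\le\frac35a$. Consequently,
$$a'\le\tfrac32q\gamma_*,\qquad a+a'\le4q\gamma_*,\qquad1-\gamma_*=Ka'/q\ge b.\tag{8}$$

*Step 2: a lower bound on the loss.* Write $V=V(f)$ and $\mathcal E=\mathcal E(f)$. Direct computation gives
$$\mathbb E_=\Delta=-V,\qquad\mathbb E_+\Delta=-\mathcal E,\qquad(K-1)\,\mathbb E_{\ne}\Delta=V+K\|\mathbb Ef\|^2\ge V .$$
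By (7), $\mathbb E\sum_jp_ju_j\ge\beta q(\mathcal E-\gamma_*V)$.

Let $t=\max_{k\ne l}\big(\mu_k^\top\mu_l+\frac1{K-1}\big)$, attained at $(k,l)$. Then $V/(K-1)\le t\le2$. We claim that
$$\mathcal L(f)-\mathcal L_0\ge\beta q(\mathcal E-\gamma_*V)+c_1t^2,\qquad c_1=c_1(\beta,K)>0.\tag{9}$$

Condition on all labels. Let $z_0$ and $z_j$ be the conditional means of $\beta\Delta(v,v^+)$ and $\beta\Delta(v,v_j)$, and put $\bar z=\sum_jp_jz_j$. By convexity, the conditional value of (6) exceeds its linear term $\bar z-z_0$ by at least
$$\log\sum_jp_je^{z_j-\bar z}\ge\log\Big(1+\sum_jp_j\,\chi(|z_j-\bar z|)\Big)\ge0,\qquad\chi(z)=e^{-z}-1+z .$$

Suppose that the anchor has class $k$, and let $S_k,S_l$ count the negatives in classes $k,l$. The positive and the class-$k$ negatives have $z_j\le0$, while the class-$l$ negatives have $z_j=\beta t$. So in one of these two groups, every $z_j$ is at least $\beta t/2$ away from $\bar z$.

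The groups have weights at least $\frac{1+S_k}{N+1}$ and $\frac{bS_l}{N+1}$. Each of these numbers is at least their product. The product has mean
$$b\,\frac{N/K+N(N-1)/K^2}{(N+1)^2}\ge\frac b{2K^2}.$$
Now $b\,\chi(\beta t/2)\le\beta e^{-\beta}\le1$, and $\log(1+z)\ge z/2$ on $[0,1]$. The anchor has class $k$ with probability $1/K$, so the expected excess is at least $b\,\chi(\beta t/2)/(4K^3)\ge c_1t^2$. This proves (9).

*Step 3: the upper bounds.* For the encoder in the theorem, $\mathcal L^*\le\mathcal L_0$ and (9) give
$$c_1t^2\le\beta q\,(\gamma_*V-\mathcal E+\gamma_*\varepsilon).\tag{10}$$
In particular, $\mathcal E\le\gamma_*(V+\varepsilon)$. Theorem 1(a) at $(1+\rho)\gamma_*$ yields
$$(\sqrt{1+\rho}-1)\sqrt V\le\sqrt\varepsilon+2\sqrt{W((1+\rho)\gamma_*)/\gamma_*}.$$
Since $\sqrt{1+\rho}-1\ge(\sqrt2-1)\rho$ and $5/(\sqrt2-1)^2<30$, the upper bound in (2) follows.

Theorem 1(a) at $\gamma_*$ implies $\gamma_*V-\mathcal E\le4\sqrt{W(\gamma_*)V}$. Together with (10), $q\le1$ and $t\ge V/(K-1)$, this gives $V^2\le C(\sqrt{W(\gamma_*)V}+\varepsilon)$. The upper bound on $V$ in (3) follows.

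By (10), there is $c_0=c_0(\beta,K)>0$ such that $V+\varepsilon\le c_0$ implies $t\le1/2$ and $KV\le1/2$. In that case any two centers have squared distance at least $2-KV-1\ge1/2$. A misclassified view then has $\|f(v)-\mu_y\|^2\ge1/8$, so $\operatorname{Err}(f)\le8V$. Otherwise, $\operatorname{Err}(f)\le1\le(V+\varepsilon)/c_0$.

*Step 4: a competitor.* Put $s=\rho/(144\beta)$. We show that
$$\mathcal L^*\le\mathcal L_0-\beta qs\,H((1-\rho)\gamma_*).\tag{11}$$
Take $g\in\mathcal F$, and in this step write $V=V(g)$ and $\mathcal E=\mathcal E(g)$. We may assume $\mathcal E\le\gamma_*V$, since other encoders contribute negative values to the supremum $H$.

Let $h=g-\mathbb E[g\mid y]$, so that $\|h\|\le2$. Let $\theta=\sqrt{1-s\|h\|^2}\ge1/2$. Define the unit-norm encoder
$$g_s=\theta\,e_y\oplus\sqrt s\,h,$$
where $h$ is placed in a separate block of coordinates for each class.

Within a class, $|\theta(v)-\theta(v')|\le4s\|g(v)-g(v')\|$. Hence
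$$s\|g(v)-g(v')\|^2\le\|g_s(v)-g_s(v')\|^2\le(s+16s^2)\|g(v)-g(v')\|^2 .$$
Thus $g_s\in\mathcal F$ by separation.

Let $\Delta$ now refer to $g_s$. Within a class, $\Delta=-\frac12\|g_s(v)-g_s(v')\|^2$. Therefore
$$-4s\le\Delta\le0,\qquad sV\le-\mathbb E_=\Delta\le2sV,\qquad-\mathbb E_+\Delta\le(s+16s^2)\mathcal E\le2s\mathcal E .$$
Across classes, $(K-1)\Delta=1-\theta\theta'\le(1-\theta)+(1-\theta')$. Using $1-\sqrt{1-z}\le(z+z^2)/2$, we get
$$0\le\Delta\le8s,\qquad(K-1)\,\mathbb E_{\ne}\Delta\le(s+4s^2)V\le2sV .$$

Now (7), (8) and $\mathcal E\le\gamma_*V$ give
$$\mathbb E\sum_jp_ju_j\le\beta q\big[-s(\gamma_*V-\mathcal E)+22s^2\gamma_*V\big],\qquad\mathbb E\sum_jp_j|u_j|\le10\beta qs\gamma_*V .$$
Since $|u_j|\le12\beta s\le1$, we have $\log\sum_jp_je^{u_j}\le\sum_jp_j(u_j+u_j^2)$. By (6),
$$\mathcal L(g_s)-\mathcal L_0\le-\beta qs\big[\gamma_*V-\mathcal E-(22+120\beta)s\gamma_*V\big]\le-\beta qs\big[(1-\rho)\gamma_*V-\mathcal E\big].$$
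Taking the supremum over $g$ proves (11).

*Step 5: the lower bounds.* By (9), $\mathcal L(f)\ge\mathcal L_0-\beta q\gamma_*V(f)$. Comparing with (11) gives
$$\gamma_*\,(V(f)+\varepsilon)\ge\frac\rho{144\beta}\,H((1-\rho)\gamma_*).\tag{12}$$
Theorem 1(b) and $1-(1-\rho)\gamma_*\ge\rho$ give the lower bound in (2).

By (F1), $V\le2$ on $\mathcal F$. So $H(\gamma_*)\le2\gamma_*$ and $H((1-\rho)\gamma_*)\ge H(\gamma_*)-2\rho\gamma_*$. If $H(\gamma_*)>0$, choose $\rho=H(\gamma_*)/(4\gamma_*)$ in (12). This gives
$$V(f)+\varepsilon\ge\frac{H(\gamma_*)^2}{1152\beta},$$
which also holds trivially when $H(\gamma_*)=0$. Finally, $H(\gamma_*)\ge b\,W(\gamma_*)$ by Theorem 1(b) and (8). ∎

### B.2 Cross-Correlation Loss

**Proof of Theorem 4.** By (F1), $\operatorname{Res}\le2$. So we may assume $R\le1$ and $w\ge2\max\{d,k\}$. Put $r=d/R$. Up to an additive constant, the loss is
$$\Phi(f)=\frac{2R}\alpha\mathcal E(f)+r\|F\|^2-2\operatorname{tr}F .$$
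Rotate $f$ so that $F=\mathbb E[\bar f\bar f^\top]$ is diagonal, with entries $\kappa_1\ge\dots\ge\kappa_w\ge0$. Let $E=\mathbb E[(f-\bar f)(f-\bar f)^\top]$, so that $\operatorname{tr}E=\mathcal E(f)$.

*Step 1: linear heads.* For a unit vector $u$ and $t\in[0,1]$, the encoder $(I-tuu^\top)f$ is feasible. The derivative of $\Phi$ at $t=0$ is $4u^\top(F-rF^2-\frac R\alpha E)u$, and it must be nonnegative. Hence
$$0\preceq\frac R\alpha E\preceq F-rF^2.\tag{13}$$
In particular, $r\kappa_i\le1$ and $G_i:=\kappa_i-r\kappa_i^2-\frac R\alpha E_{ii}\ge0$.

*Step 2: the spectrum.* Take $\phi$ satisfying (5). Conditioning on $x$ shows that $\bar f$ is within mean squared distance $\operatorname{Res}(f\mid\phi)$ of a $d$-dimensional affine subspace. So
$$\sum_{i>d}\kappa_i\le R+\frac R\alpha\mathcal E(f).$$
For $i\le d$, use $\kappa_i-r\kappa_i^2\le1/(4r)$. We obtain
$$\sum_iG_i+r\sum_{i>d}\kappa_i^2\le\frac54R.\tag{14}$$
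Thus $\sum_{i>d}(r\kappa_i)^2\le\frac54d$, which implies $r\kappa_i\le1/2$ for $i>6d$.

*Step 3: exchanging coordinates with the task.* We may assume that $g$ is centered. Put $\xi_i=\mathbb E[\bar g\bar f_i]/\sqrt{\kappa_i}$, with $\xi_i=0$ if $\kappa_i=0$. By Bessel's inequality, $\Theta_0:=\mathbb E\|\bar g\|^2-\sum_i\|\xi_i\|^2\ge0$. Define
$$\Theta=\mathbb E\|\bar g\|^2-r\sum_i\kappa_i\|\xi_i\|^2=\Theta_0+\sum_i(1-r\kappa_i)\|\xi_i\|^2 .$$

Deleting coordinate $i$ increases $\Phi$ by $2G_i+r\kappa_i^2$, and these increases add. By (14), they sum to at most $\frac52R$ over $i>d$. So we can delete $k$ coordinates at a total cost of at most $5Rk/w$. Call the result $f'$.

For $s\in[0,1]$, the encoder $f_s=\sqrt{1-s}\,f'\oplus\sqrt s\,g$ is feasible. Its cross-correlation matrix has squared norm at most
$$(1-s)^2\|F'\|^2+2s\sum_i\kappa_i\|\xi_i\|^2+s^2\|F_g\|^2,$$
where $F'$ and $F_g$ are the matrices of $f'$ and $g$. Both have norm at most 2 by (F1). Expanding $\Phi(f_s)$ and using $G_i\ge0$, we get
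$$0\le\Phi(f_s)-\Phi(f)\le\frac{5Rk}w+2s\Big(\sum_iG_i+\frac R\alpha\mathcal E(g)-\Theta\Big)+8rs^2 .$$
Choose $s=R\sqrt{k/(dw)}\le1$. By (14) and $\mathcal E(g)\le\alpha$,
$$\Theta\le\tfrac94R+\tfrac{13}2\sqrt{kd/w}.$$

*Step 4: the probe.* Let $z(v)=\sum_{i\le\min\{6d,w\}}r\sqrt{\kappa_i}\,\xi_if_i(v)$, which is linear in $\phi_f$. By Step 2,
$$\mathbb E\|\bar g-\bar z\|^2=\Theta_0+\sum_{i\le6d}(1-r\kappa_i)^2\|\xi_i\|^2+\sum_{i>6d}\|\xi_i\|^2\le2\Theta .$$
By (13) and $\alpha\le R$,
$$\mathcal E(z)\le\frac\alpha R\sum_{i\le6d}(r\kappa_i)^2(1-r\kappa_i)\|\xi_i\|^2\le\Theta .$$
Therefore
$$\mathbb E\|g-z\|^2=\mathbb E\|\bar g-\bar z\|^2+\mathcal E(g-z)\le4\Theta+2\alpha\le11R+26\sqrt{kd/w}.\qquad∎$$

## C Proof for Section 5

**Proof of Proposition 5.** (a) Fix $f\in\mathcal F_L$, and let $e(x)=\mathbb E[\|f(v)-\bar f(x)\|^2\mid x]$. Every view $v$ of $x$ satisfies $\|f(v)-\bar f(x)\|^2\le m\,e(x)$. So for $x,x'$ in one main part,
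$$\|\bar f(x)-\bar f(x')\|^2\le3\big(m\,e(x)+L^2\delta^2+m\,e(x')\big).$$
Draw $x,x'$ independently given the class. They fail to both lie in the main part with probability at most $2(1-\sigma)$, and then the left side is at most 4. Hence
$$V(f)=\mathcal E(f)+\tfrac12\mathbb E\|\bar f(x)-\bar f(x')\|^2\le4m\,\mathcal E(f)+\tfrac32L^2\delta^2+4(1-\sigma).$$
For $\gamma\le1/(4m)$, this gives $H(\gamma)\le\gamma\big(\frac32L^2\delta^2+4(1-\sigma)\big)$. Theorem 1(b) with $1-\gamma\ge3/4$ bounds $W(\gamma)$. The bound on minimizers is (2) with $\rho=1$.

(b) Give each class two equally likely samples and one shared view. A sample is left unchanged with probability $1-1/m$, and is sent to the shared view otherwise. Place all views at least $2/L$ apart. This is a $(1,0)$-augmentation.

The encoder equal to $\pm1$ on the two samples of each class and to $0$ on the shared views lies in $\mathcal F_L$. It has $V=1-1/m\ge3/4$ and $\mathcal E=V/m$. So $H(\gamma_*/2)\ge3\gamma_*/16$. Inequality (12) with $\rho=1/2$ gives $V\ge1/(1536\beta)$ for every minimizer. ∎
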